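# BudgetSketch: The Memory–Variance Trade-off of Jaccard Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

SetSketch is a mergeable set summary whose base parameter trades memory against the accuracy of Jaccard estimates. We show that no base gives the best trade-off, even with ideal compression and an efficient estimator. For every Jaccard similarity $J$ and every ratio of the two known cardinalities, we determine the smallest memory–variance product among linearizable sketches. This class contains SetSketch, HyperMinHash, ExaLogLog, PCSA, and bottom-$k$ sketches. The optimum is attained by BudgetSketch, an idempotent, commutative, and mergeable data structure.

As $J\to0$, BudgetSketch is optimal among all summaries, mergeable or not, and no longer needs to know the cardinalities. For sets of equal size it reaches mean squared error $s^2$ with a fixed capacity of $(\frac12+o(1))J\log_2(1/J)/s^2$ bits. An ideally compressed SetSketch needs at least $2-o(1)$ times as much.

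## 1 Introduction

Sketches replace large sets by short summaries from which sizes and overlaps can be estimated. Three requirements matter in this work.

**Mergeability:** The state should depend only on the recorded set, and the state of a union should be computable from the states of its parts. Insertions are then idempotent and commutative.

**Space efficiency:** Memory is measured either as the expected length of the encoded state, or as the *capacity*, which is the logarithm of the number of states. We use nats unless bits are mentioned.

**Joint estimation:** Two sketches should give an accurate estimate of $J=|U\cap V|/|U\cup V|$. The variance is inversely proportional to the memory, so designs are compared by their memory–variance product (MVP).

### 1.1 Motivation and Contributions

The central result on SetSketch [6] is a Jaccard estimator whose asymptotic variance is derived for known cardinalities. It approaches the accuracy of MinHash with much shorter registers. We ask how good such a trade-off can be. Let $\kappa=|V|/|U|\le1$.

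1. BudgetSketch attains an explicit MVP $P(J,\kappa)$ in expected length and $\bar P(J,\kappa)$ in capacity, uniformly over the cardinality range (Theorems 1 and 2).
2. No linearizable sketch does better, for any $0<J<\kappa$. More generally, combinations of BudgetSketches cover the whole trade-off between memory, cardinality error, and Jaccard error in this class (Theorem 3 and Corollary 4).
3. As $J\to0$, both products equal $(1+o(1))J\ln(1/J)/(1+\kappa)$. This value is also attained with unknown cardinalities, and no summary of any kind beats it (Theorem 5).
4. SetSketch is strictly worse for every base, every $J$, and every $\kappa$. The gap is at least a factor $1+\kappa-o(1)$ as $J\to0$ (Theorem 6).

Hash functions are ideal throughout. The sketch size always tends to infinity before any limit in $J$ is taken.

### 1.2 SetSketch

A SetSketch register $K$ with base $b$ and rate $a$ satisfies $\Pr(K\le k)=e^{-nab^{-k}}$ for a set of size $n$. The estimator in [6] counts the registers of one sketch that are greater than, less than, or equal to those of the other. As in the analysis of [6], we consider independent registers of unbounded range. Our comparison also allows estimators that use the full register values, such as those of [3, 5].

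HyperMinHash [19] is a floating-point relative of SetSketch. UltraLogLog [7] and ExaLogLog [8] additionally record which values just below the maximum have occurred.

### 1.3 Linearizable Sketches

Pettie and Wang [17] introduced linearizable sketches and proved that compressed PCSA [9] is optimal among them for cardinality estimation. Jiang, Wang, and Yao [11] found the corresponding optimum for fixed capacity. They attain it with CapPCSA, a bitmap with a rising floor.

These two papers are the closest to ours in method. We use their chain rules and their averaging over cardinalities, and we take the capacity inequality from [11]. BudgetSketch also has a rising floor, but it replaces the layer caps of CapPCSA by a single weighted budget. The optimality results of both papers concern the cardinality of one set.

### 1.4 Further Related Work

It is known that estimates improve when all samples below a common threshold are used [2, 4, 18]. This is also the source of our gain over SetSketch. Samples with short fingerprints go back to [1]. Our question is the exact cost when fingerprints are so short that a constant fraction of all matches is accidental.

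Pagh, Stöckel, and Woodruff [16] studied the space complexity of intersection summaries, including the non-mergeable $b$-bit minwise hashing [13], up to constant factors. Our bound for arbitrary summaries adapts the argument of Hadar, Liu, Polyanskiy, and Shayevitz [10] to biased bits. A logarithmic loss for one-way protocols on biased bits was shown by Liu [14].

## 2 Methodology

We describe sketches by *cells* with weights $\mu_i>0$. Every element hits cell $i$ with probability $1-e^{-\mu_i}$, independently over elements and cells. The bit $X_i(S)$ indicates whether some element of $S$ hits cell $i$. This model is exact for BudgetSketch and for SetSketch with independent registers. For sketches with stochastic averaging it is the usual Poisson model.

Let $|U|=n$, $|V|=\kappa n$, and $0<J<\kappa\le1$. In units of $n$, the sizes of $U\cup V$, $U\setminus V$, $V\setminus U$, and $U\cap V$ are
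$$\sigma=\frac{1+\kappa}{1+J}\in(1,2),\qquad \alpha=\sigma-\kappa,\qquad \beta=\sigma-1,\qquad \gamma=\sigma J .$$
The *load* of cell $i$ is $t_i=n\mu_i$. At load $t$, the pair $(X_i(U),X_i(V))$ has the distribution
$$q_{00}=e^{-\sigma t},\quad q_{01}=e^{-t}-q_{00},\quad q_{10}=e^{-\kappa t}-q_{00},\quad q_{11}=1-e^{-t}-e^{-\kappa t}+q_{00}. \tag{1}$$

Write $p(t)=1-e^{-t}$. We associate two memory costs with a cell, its entropy and the monotone envelope of its entropy:
$$h(t)=te^{-t}-p(t)\ln p(t),\qquad \bar h(t)=h(\min(t,\ln2)).$$
The Fisher information of the cell about $\ln n$, and about $J$ for known cardinalities, is respectively
$$f_0(t)=\frac{t^2}{e^t-1},\qquad f_J(t)=\Big(\frac{\sigma t\,q_{00}}{1+J}\Big)^2\sum_{x,y}\frac1{q_{xy}} .$$
As usual, $n$ and $J$ are treated as real parameters in Fisher information.

Capital letters denote integrals with respect to $dt/t$. Thus $H(\tau)=\int_0^\tau h(t)\,dt/t$, and $\bar H$, $F_0$, $F_J$ are defined likewise. The optimal products will be
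$$P(J,\kappa)=\min_{\tau>0}\frac{H(\tau)}{F_J(\tau)},\qquad \bar P(J,\kappa)=\min_{\tau>0}\frac{\bar H(\tau)}{F_J(\tau)}. \tag{2}$$
Both minima are attained (see Lemma 2).

### 2.1 BudgetSketch

Given the cardinalities, a cell carries information about $J$ only if both sketches still remember it. SetSketch forgets a cell when a higher cell of the same register is hit. Different sets therefore forget different cells. BudgetSketch instead forgets every cell at almost exactly the same load $\tau$.

The parameters are the cutoff $\tau>0$, the precision $m$, and the universe size $N$. There are $L=\lceil m\ln(2Nm)\rceil$ cells with weights
$$\mu_i=2\tau e^{-i/m},\qquad 0\le i<L.$$
We define prices $w_j$ for $j\ge1$ and a budget $B$ by
$$\tau_j=\tau e^{-j/m},\qquad w_j=\max\{0,-\ln(e^{\tau_j}-1)\},\qquad B=\sum_{j\ge1}p(\tau_j)w_j .$$
The *floor* of a set $S$ is the lowest index above which the occupied cells fit into the budget:
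$$Z_k(S)=\sum_{k<i<L}w_{i-k}X_i(S),\qquad T(S)=\min\{k\ge0: Z_k(S)\le B\}. \tag{3}$$
The state consists of $T(S)$ and the bits $X_i(S)$ with $i\ge T(S)$.

The prices are nonnegative and nondecreasing. Hence $Z_k(S)$ is nonincreasing in $k$ and nondecreasing in $S$, which gives $T(U\cup V)\ge\max(T(U),T(V))$. To merge two states, we take the bitwise OR from the larger floor upwards and then raise the floor until the budget is met. The result is exactly the state of $U\cup V$. An insertion is a merge with a singleton.

The floor is sharply concentrated. For fixed $\tau$ and uniformly in $1\le|S|\le N$, Lemma 3 shows that
$$\Pr\Big(\big|\,|S|\,\mu_{T(S)}/\tau-1\big|>m^{-2/5}\Big)\le e^{-\Omega(m^{1/5})}. \tag{4}$$

### 2.2 Memory Footprint

A sketch with finitely many cells is *linearizable* [17] if, for some ordering of the cells, its state is equivalent to the vector $Y$ given by
$$Y_i=X_i\vee\phi_i(\text{preceding entries of }Y)$$
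with monotone Boolean functions $\phi_i$. We call cell $i$ *visible* if $\phi_i=0$. We write $v_i(n)$ for the probability of this event at cardinality $n$.

BudgetSketch is linearizable. The cells are ordered by decreasing index, and $\phi_i=1$ if and only if $\sum_{k>i}w_{k-i}Y_k>B$.

**Theorem 1.** *The capacity of BudgetSketch is at most $m\bar H(\tau)+\ln(2L)$. There is also a prefix-free encoding whose expected length is at most $(1+o(1))mH(\tau)+O(\ln L)$ as $m\to\infty$, uniformly over all sets.*

*Proof.* The floor and the bit at the floor have $2L$ possible values. The remaining bits satisfy $\sum_jw_jx_j\le B$. The number of such patterns is at most
$$\sum_xe^{B-\sum_jw_jx_j}\le e^B\prod_{j\ge1}(1+e^{-w_j}).$$
The prices satisfy $p(\tau_j)w_j+\ln(1+e^{-w_j})=\bar h(\tau_j)$. Since $\bar h$ is nondecreasing, $\sum_{j\ge1}\bar h(\tau_j)\le m\bar H(\tau)$. This proves the first claim.

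For the second claim, a flag bit handles the all-zero state. Otherwise we write an index $j\in\{0,\dots,L\}$, followed by the Shannon codeword of the state under its distribution at cardinality $e^{j/m}$. We choose the $j$ with the shortest result.

To bound the length, take $j$ with $n\le n'=e^{j/m}\le e^{1/m}n$. The probability of a state is a product over its visible cells. Up to $O(1)$, the expected codeword length is therefore
$$\sum_iv_i(n)\big(e^{-t_i}n'\mu_i-p(t_i)\ln p(n'\mu_i)\big)\le e^{1/m}\sum_iv_i(n)h(t_i).$$
Cells with $t_i>\tau(1+m^{-2/5})$ contribute $o(m)$, by (4) and $H(\infty)<\infty$. The other cells are bounded by a Riemann sum of value at most $(1+o(1))mH(\tau)$. ∎

We assume $\ln\ln N=o(m)$ from now on, so the terms involving $L$ are negligible.

## 3 Estimation

All estimators apply one Fisher scoring step to a rough initial estimate, following Le Cam's one-step method [12].

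### 3.1 Cardinality Estimation

By (4), $\tilde n(S)=\tau/\mu_{T(S)}$ is a consistent estimate of $|S|$. We refine it by a scoring step for the likelihood of the stored bits. The result $\hat n$ is asymptotically normal with relative variance $1/(mF_0(\tau))$ (see Lemma 4).

### 3.2 Joint Estimation

If the cardinalities are known, the parameter is $\theta=J$. The initial estimate is $\tilde\theta=(|U|+|V|)/\tilde n(U\cup V)-1$.

Otherwise, $\theta$ consists of the sizes of $U\setminus V$, $V\setminus U$, and $U\cap V$. We obtain $\tilde\theta$ from $\tilde n(U)$, $\tilde n(V)$, and $\tilde n(U\cup V)$ by inclusion–exclusion. The procedure does not depend on the unit of size, so the analysis may use $\theta=(\alpha,\beta,\gamma)$.

Let $\ell_i(\theta)$ be the logarithm of the probability (1) of the pair observed in cell $i$. Let $\Phi(t;\theta)$ be the Fisher matrix of a cell with load $t$. With $T^*=\max(T(U),T(V))$, we set
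$$\hat\theta=\tilde\theta+\Big(\sum_{i\ge T^*}\Phi(t_i;\tilde\theta)\Big)^{-1}\sum_{i\ge T^*}\nabla\ell_i(\tilde\theta). \tag{5}$$
The estimate $\hat J$ is the value of $J$ at $\hat\theta$, clipped to $[0,1]$. We return $0$ if $\tilde\theta$ lies outside the open parameter domain or if the expression is undefined.

**Theorem 2.** *Fix $\tau$ and let $m\to\infty$. The following statements hold uniformly over all pairs $U,V$ with $(\alpha,\beta,\gamma)$ in a compact subset of $(0,\infty)^3$. With known cardinalities,*
$$\mathbb E(\hat J-J)^2=\frac{1+o(1)}{mF_J(\tau)}.$$
*With unknown cardinalities, the mean squared error is $(1+o(1))A(\tau)/m$, where*
$$A(\tau)=\nabla J^{\mathsf T}\Gamma^{-1}\nabla J,\qquad \Gamma=\int_0^\tau\Phi(t;\theta)\frac{dt}t .$$
*For $\tau\le\frac12$,*
$$\frac1{F_J(\tau)}\le A(\tau)\le\frac{J(1-J)+10\tau}{\sigma\tau}. \tag{6}$$

The two error formulas are proved in Lemma 4, and (6) is proved in Lemma 5.

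### 3.3 Combining Cutoffs

Independent BudgetSketches with parameters $(m_l,\tau_l)$ can be run side by side. We describe the combination by its *profile* $\nu=\sum_lm_l\delta_{\tau_l}$. Memories, scores, and Fisher matrices add. To leading order, the memory is $\int H\,d\nu$ or $\int\bar H\,d\nu$, and the inverse variances are $\int F_0\,d\nu$ and $\int F_J\,d\nu$.

We call any measure on $(0,\infty)$ with finite memory a profile. All these integrands are continuous, and $F_0,F_J=O(H)$ locally uniformly in $(J,\kappa)$ by Lemma 2. Truncation and discretization therefore approximate any profile by a finitely supported one, with arbitrarily small relative loss on compact sets of $(J,\kappa)$. That profile is realized asymptotically when all $m_l$ are scaled up by a common factor.

## 4 Comparison

We compare BudgetSketch first with all linearizable sketches, then with arbitrary summaries, and finally with SetSketch.

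### 4.1 Linearizable Sketches

Let $I_0(n)$ be the Fisher information of one sketch about $\ln n$. Let $I_J(n)$ be that of a pair of sketches about $J$ when the cardinalities are known. We put $\|f\|=\sup_{t>0}f(t)e^t/(t(1+t))$, which is finite for $f_0$ and $f_J$ by Lemma 2.

**Theorem 3.** *Consider a linearizable sketch whose entropy is at most $M$ for all $n\in[n_1,n_2]$, and let $D=\ln(n_2/n_1)>0$. There is a single profile $\nu$ with $\int H\,d\nu\le(1+4/D)M$ such that, for all $J$ and $\kappa$,*
$$\frac1D\int_{n_1}^{n_2}I_J(n)\frac{dn}n\le\int F_J\,d\nu+\frac{4\|f_J\|M}D .$$
*The same inequality holds for $I_0$, $F_0$, and $f_0$. If $M$ bounds the capacity, then $H$ may be replaced by $\bar H$.*

*Proof.* Let $g=h$ for entropy and $g=\bar h$ for capacity, and let $G$ be its integral. Lemma 1 gives $\sum_iv_i(n)g(n\mu_i)\le M$ throughout the range.

Put $a_i=n_1\mu_i$. The function $v_i$ is continuous and nonincreasing. Hence there is a measure $\nu_i$ on $[a_i,n_2\mu_i]$ with $\nu_i([t,\infty))=v_i(t/\mu_i)$ for $t$ in this interval. Its total mass is $v_i(n_1)$. For each of our functions $f$ with integral $F$, Tonelli's theorem gives
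$$\int_{n_1}^{n_2}v_i(n)f(n\mu_i)\frac{dn}n=\int\big(F(\tau)-F(a_i)\big)\,\nu_i(d\tau). \tag{7}$$

Define $\nu=D^{-1}\sum_{i:\,a_i\le\ln2}\nu_i$. For these cells, $G(a_i)\le4g(a_i)$ by Lemma 2. Applying (7) to $g$ yields
$$D\int G\,d\nu\le DM+4\sum_iv_i(n_1)g(a_i)\le(D+4)M .$$

Now let $f$ be $f_0$ or $f_J$. By Lemma 1, the information is at most $\sum_iv_i(n)f(n\mu_i)$. By (7), the cells with $a_i\le\ln2$ contribute at most $D\int F\,d\nu$ to its integral. For $a>\ln2$ we have
$$F(\infty)-F(a)\le\|f\|(2+a)e^{-a}\le4\|f\|ae^{-a}\le4\|f\|g(a).$$
The remaining cells therefore contribute at most $4\|f\|M$. ∎

Over a long cardinality range, every linearizable sketch is thus matched by a combination of BudgetSketches, for cardinality estimation and for all similarities at once. For a given similarity, one cutoff suffices.

**Corollary 4.** *Under the assumptions of Theorem 3,*
$$\frac M{\min_{n\in[n_1,n_2]}I_J(n)}\ge\big(1-O_{J,\kappa}(1/D)\big)P(J,\kappa).$$
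*For capacity, the same holds with $\bar P$. BudgetSketch attains both bounds as $m\to\infty$.*

*Proof.* By (2) we have $F_J\le H/P$. Theorem 3 then bounds the average information by $M\big((1+4/D)/P+4\|f_J\|/D\big)$. The proof for capacity is identical. Attainment follows from Theorems 1 and 2 with a minimizing $\tau$. ∎

By the Cramér–Rao inequality, the left-hand side bounds the worst-case MVP of unbiased estimators. This is the notion of optimality used in [11, 17].

### 4.2 Arbitrary Summaries

For small similarities, neither linearizability nor unbiasedness needs to be assumed.

Consider summaries with shared randomness and expected prefix-free length at most $M$ for every set, on a universe with at least $M^2$ elements. Let $s_\delta^2$ be the largest mean squared error over all pairs whose similarity and size ratio are within $\delta$ of $J$ and $\kappa$. We call
$$\lim_{\delta\to0}\ \liminf_{M\to\infty}Ms_\delta^2$$
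the *local MVP*.

**Theorem 5.** *Fix $\kappa$ and let $J\to0$. The infimum of the local MVP over all summaries and estimators is*
$$(1+o(1))\frac{J\ln(1/J)}{1+\kappa}, \tag{8}$$
*whether or not the cardinalities are known. BudgetSketch attains (8) with fixed capacity and unknown cardinalities. Both $P$ and $\bar P$ have the asymptotic value (8).*

*Proof.* Choose $\tau=J/\ln(1/J)$. For small $J$, Lemma 2 gives $\bar H(\tau)=H(\tau)\le\tau(2+\ln(1/\tau))$. By Theorems 1 and 2, the local MVP with unknown cardinalities is at most
$$\bar H(\tau)A(\tau)\le\frac{(2+\ln(1/\tau))(J+10\tau)}\sigma=\frac J{1+\kappa}\Big(\ln\frac1J+\ln\ln\frac1J+O(1)\Big).$$
By (6), this also bounds $P$ and $\bar P$.

Lemma 6 bounds every local MVP from below by $(1-o(1))J\ln(1/J)/(1+\kappa)$. This lower bound applies to $P$ and $\bar P$ as well, because BudgetSketch achieves them as local MVPs. ∎

### 4.3 SetSketch

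Level $k$ of a SetSketch register is a cell of weight $a(b-1)b^{-k}$. It is visible exactly when no higher level has been hit. If the cell has load $t$, the higher levels have total load $t/\eta$, where $\eta=b-1$. The cell is therefore visible for $U$ with probability $e^{-t/\eta}$. It is visible for both sets only with probability $e^{-\sigma t/\eta}$.

The same formulas hold with $\eta=b^d(b-1)$ for registers with $d$ additional history bits [7]. The limit $\eta\to\infty$ is PCSA.

We apply Lemma 1, let the register range grow, and average over one period of $\ln n$. For $r$ registers, the entropy, the cardinality information, and the joint information are $r/\ln b$ times
$$Q(\eta)=\int_0^\infty e^{-t/\eta}h(t)\frac{dt}t,\qquad \int_0^\infty e^{-t/\eta}f_0(t)\frac{dt}t,\qquad \int_0^\infty e^{-\sigma t/\eta}f_J(t)\frac{dt}t. \tag{9}$$
Let $R(\eta)$ be the first integral divided by the third. Every period contains a cardinality at which the ratio of entropy to joint information is at least $R(\eta)$. Thus $R(\eta)$ is a lower bound on the worst-case MVP of SetSketch, even with ideal compression and an efficient estimator.

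**Theorem 6.**

1. *For every $\eta$ there is a profile with the same average entropy and cardinality information as the register sketch, and with strictly greater joint information for all $(J,\kappa)$. The gain tends to $\sigma=|U\cup V|/|U|$ as $\eta\to0$.*
2. *For every $0<J<\kappa\le1$, we have $\inf_\eta R(\eta)>P(J,\kappa)$.*
3. *For fixed $\kappa$ and $J\to0$, we have $\inf_\eta R(\eta)\ge(1+\kappa-o(1))\bar P(J,\kappa)$.*

*Proof.* For the first claim, take $\nu(d\tau)=\frac r{\eta\ln b}e^{-\tau/\eta}d\tau$. By Tonelli's theorem, this profile reproduces the first two quantities in (9). In the third, it replaces $e^{-\sigma t/\eta}$ by the larger factor $e^{-t/\eta}$. The limit follows because $f_J(t)/t$ is bounded and has a positive limit at $0$.

Next we integrate $F_J(\tau)\le H(\tau)/P$ against the exponential density with mean $\eta/\sigma$. This gives
$$\frac{R(\eta)}P\ge\frac{Q(\eta)}{Q(\eta/\sigma)}>1. \tag{10}$$
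Lemma 2 implies $Q(\eta)=\eta\ln(1/\eta)+O(\eta)$ as $\eta\to0$. The middle term of (10) therefore tends to $\sigma$, uniformly for $\sigma\in[1,2]$. As $\eta\to\infty$, $R(\eta)$ tends to $H(\infty)/F_J(\infty)$, which exceeds $P$ by Lemma 2. Continuity of $R$ now proves the second claim.

For the third claim, fix $\varepsilon>0$. Choose $\eta_0$, independent of $J$, such that the middle term of (10) is at least $\sigma-\varepsilon$ for $\eta\le\eta_0$. For $\eta>\eta_0$, Lemma 2 gives
$$R(\eta)\ge Q(\eta_0)/F_J(\infty)=\Omega(1/\ln(1/J)).$$
By Theorem 5, this exceeds $2P$ for small $J$. Finally, $\sigma\to1+\kappa$ and $\bar P/P\to1$. ∎

As an illustration, take equal set sizes and $J=0.1$. The two-byte configuration in [6] has an MVP of about $16\cdot0.09=1.44$ bits. Numerical integration at $\tau=\frac14$ gives about $0.36$ bits for BudgetSketch, also with fixed capacity and known cardinalities. No proof uses this value.

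## 5 Conclusion

Forgetting all cells at the same load gives a strictly better trade-off than keeping register maxima. It yields the exact MVP for Jaccard estimation among linearizable sketches. At low similarity it is optimal among all summaries, including the leading constant.

At fixed $J$, our exact optimality statement assumes linearizability and known cardinalities, and we do not claim that either assumption can be dropped. We also make no claims about locality sensitivity or about update times in the packed representation.

## A Proofs

The statements about a single sketch in the first lemma are due to [11, 17].

**Lemma 1.** *For a linearizable sketch, each $v_i$ is continuous and nonincreasing. The entropy equals $\sum_iv_i(n)h(t_i)$, and the capacity is at least $\sum_iv_i(n)\bar h(t_i)$. Moreover,*
$$I_0(n)=\sum_iv_i(n)f_0(t_i),\qquad I_J(n)=\sum_i\Pr(i\text{ is visible for }U\text{ and }V)\,f_J(t_i)\le\sum_iv_i(n)f_J(t_i).$$

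*Proof.* By induction, $Y$ is a monotone function of $X$. Visibility is therefore a decreasing event in finitely many independent bits, which gives the claims on $v_i$.

Given the preceding entries, $Y_i$ is a fresh Bernoulli variable with parameter $p(t_i)$ if cell $i$ is visible. Otherwise it is constant. The chain rules for entropy and Fisher information give the formulas for the entropy and for $I_0$.

Now replace every hit probability by its minimum with $\frac12$. This can only increase the visibility probabilities. The state then has entropy at least $\sum_iv_i(n)\bar h(t_i)$, and entropy never exceeds capacity.

Finally, reveal the pairs $(Y_i(U),Y_i(V))$ in order. If cell $i$ is visible for both sets, its conditional distribution is (1). Otherwise at most one entry is random, and its distribution depends only on the known cardinality of that set. Such a step carries no information about $J$. The chain rule gives the formula for $I_J$. ∎

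**Lemma 2.** *For $t\le1$,*
$$te^{-t}\ln(e/t)\le h(t)\le t\ln(e/t),\qquad H(t)\le t(2+\ln(1/t)).$$
*For $t\le\ln2$, we have $H(t)\le4h(t)$. For all $t>0$,*
$$f_J(t)\le4te^{-\sigma t}\Big(t+\frac1\alpha+\frac1\beta+\frac1{\gamma+\alpha\beta t}\Big). \tag{11}$$
*The norms $\|f_0\|$ and $\|f_J\|$ are finite, and $F_J(\infty)=O(\ln(1/J))$ for fixed $\kappa$ as $J\to0$. The minima in (2) are attained, and $P<H(\infty)/F_J(\infty)$.*

*Proof.* The bounds on $h$ follow from $te^{-t}\le p(t)\le t$ and the monotonicity of $x\ln(e/x)$ on $(0,1]$. Integration gives the bound on $H$. For $t\le\ln2$ we obtain $4h(t)\ge2t(1+\ln(1/t))\ge H(t)$.

From (1),
$$q_{10}=q_{00}(e^{\alpha t}-1),\qquad q_{01}=q_{00}(e^{\beta t}-1),$$
$$q_{11}=q_{00}\big((e^{\gamma t}-1)e^{(\alpha+\beta)t}+(e^{\alpha t}-1)(e^{\beta t}-1)\big).$$
Using $e^x-1\ge x$ and $\sigma\le2$ gives (11), and hence $\|f_J\|<\infty$. The inequality $p(t)\ge t/(1+t)$ gives $\|f_0\|\le1$. As $J\to0$, we have $\alpha\to1$, $\beta\to\kappa$, and $\gamma\ge J$. Integrating (11) then gives the bound on $F_J(\infty)$.

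Both ratios in (2) diverge as $\tau\to0$, because $h(t)/t\to\infty$ and $f_J(t)=O(t)$. The second ratio also diverges as $\tau\to\infty$. The first ratio is bounded for $\tau\ge1$, and its derivative has the sign of $h/f_J-H/F_J$. Since $\sigma>1$, (11) shows that $h/f_J\to\infty$ as $t\to\infty$. The first ratio is therefore eventually strictly increasing, which proves the remaining claims. ∎

**Lemma 3.** *Inequality (4) holds.*

*Proof.* Constants may depend on $\tau$. Consider an index $k$ whose load $s=|S|\mu_k$ lies in $[\tau/2,2\tau]$. Define
$$B(s)=\sum_{j\ge1}p(se^{-j/m})w_j .$$
Then $B(\tau)=B$, and on this interval
$$B'(s)\ge e^{-2\tau}\sum_{j\ge1}e^{-j/m}w_j=\Omega(m).$$
We have $w_j\le j/m+O(1)$. The terms of $B(s)$ with $k+j\ge L$ have load at most $\tau/m$, so they sum to $O(\ln m)$. Hence $\mathbb EZ_k=B(s)-O(\ln m)$. For $|\lambda|\le\frac12$, independence gives
$$\ln\mathbb Ee^{\lambda(Z_k-\mathbb EZ_k)}\le\sum_jp(se^{-j/m})(e^{\lambda w_j}-1-\lambda w_j)\le\lambda^2\sum_j\tau e^{-j/m}w_j^2e^{w_j/2}=O(\lambda^2m).$$

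Let $k_\pm$ be the largest indices with load at least $\tau(1\pm m^{-2/5})$. The loads decrease by factors $e^{-1/m}$ from at least $2\tau$ to $O(1/m)$. Thus, for large $m$, both indices exist and their loads are within a factor $e^{1/m}$ of these values. It follows that
$$\mathbb EZ_{k_+}\ge B+\Omega(m^{3/5}),\qquad \mathbb EZ_{k_-}\le B-\Omega(m^{3/5}).$$
Since $Z_k$ is nonincreasing in $k$, the event in (4) implies $Z_{k_+}\le B$ or $Z_{k_-}>B$. Chernoff's bound, with $|\lambda|$ a small multiple of $m^{-2/5}$, bounds both probabilities by $e^{-\Omega(m^{1/5})}$. ∎

**Lemma 4.** *In either setting of Theorem 2, let*
$$\Gamma=\int_0^\tau\Phi(t;\theta)\frac{dt}t,\qquad S_0=\sum_{i:\,t_i\le\tau}\nabla\ell_i(\theta).$$
*With probability $1-e^{-\Omega(m^{1/5})}$,*
$$\hat\theta-\theta=(m\Gamma)^{-1}S_0+O(m^{-3/5}). \tag{12}$$
*The estimator is asymptotically normal with covariance $(m\Gamma)^{-1}$, and the error formulas of Theorem 2 hold. The analogous expansion holds for cardinality estimation and for finite combinations of sketches.*

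*Proof.* Restrict the parameter to a compact neighborhood of $\theta$ and the load to $t\le2\tau$. We have $\ln q_{00}=-\sigma t$. Each of the other three ratios $q_{xy}/t$ extends to a smooth positive function at $t=0$.

The parameter derivatives of $\ell_i$ of orders one to three are therefore $O(\xi_i)$, where $\xi_i=t_i+X_i(U)+X_i(V)$. The $\xi_i$ are independent and bounded. Over the cells with load at most $2\tau$, their first and second moments sum to $O(m)$.

The matrix $\Phi(t;\theta)/t$ is smooth. For $t>0$ it is positive definite, because $\theta$ is a smooth function of the probabilities (1). Hence $\Gamma$ is uniformly positive definite, and
$$\sum_{i:\,t_i\le\tau}\Phi(t_i;\theta)=m\Gamma+O(1).$$

Apply (4) to $U$, $V$, and $U\cup V$. With the stated probability, $\tilde\theta-\theta=O(m^{-2/5})$. Since $\kappa\le1$, we also have $t_{T^*}=\tau(1+O(m^{-2/5}))$. Thus $T^*$ lies in a deterministic window of $O(m^{3/5})$ indices.

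Now apply Bernstein's inequality for each index in this window and take a union bound. With probability $1-e^{-\Omega(m^{1/5})}$, the following estimates hold, where all sums run over $i\ge T^*$:
$$S_0=O(m^{3/5}),\qquad \sum\nabla\ell_i(\theta)=S_0+O(m^{2/5}),$$
$$\sum\nabla^2\ell_i(\theta)=-m\Gamma+O(m^{3/5}),\qquad \sum\xi_i=O(m).$$
The second estimate holds because the two sums differ in only $O(m^{3/5})$ centered terms. Taylor's theorem then gives
$$\sum\nabla\ell_i(\tilde\theta)=S_0-m\Gamma(\tilde\theta-\theta)+O(m^{2/5}),\qquad \sum\Phi(t_i;\tilde\theta)=m\Gamma+O(m^{3/5}).$$
Substituting these into (5) proves (12).

The vector $S_0$ is a sum of independent, centered, bounded terms. Its covariance is $m\Gamma+O(1)$ and its fourth moment is $O(m^2)$. The central limit theorem gives asymptotic normality. On the event above,
$$\hat J-J=\nabla J^{\mathsf T}(m\Gamma)^{-1}S_0+O(m^{-3/5}).$$
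The complementary event contributes $o(1/m)$ to the second moment of $\hat J-J$, because $\hat J\in[0,1]$. By the fourth-moment bound, it also contributes $o(1/m)$ to the second moment of the linear term. This proves the error formulas, since $\Gamma=F_J(\tau)$ for known cardinalities. All constants are uniform on compact parameter sets.

For cardinality estimation, the same argument applies to the two probabilities $e^{-t}$ and $p(t)$, with $\Gamma=F_0(\tau)$. For a finite combination, we use the initial estimate of any one component and add the sums in (5) over all components. ∎

**Lemma 5.** *Inequality (6) holds.*

*Proof.* Consider a cell with load $t\le\frac12$. For a set $S$, let $E_S$ be $e^{t|S|/n}$ times the indicator that $S$ misses the cell. Then
$$\mathbb EE_S=1,\qquad \operatorname{Cov}(E_S,E_{S'})=e^{t|S\cap S'|/n}-1.$$
For $\Psi=(1+J)E_{U\cup V}-E_U-E_V$ we obtain
$$\operatorname{Var}\Psi=(1+J)^2(e^{\sigma t}-1)-(1+2J)(e^t+e^{\kappa t}-2)+2(e^{\gamma t}-1).$$
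We use $x\le e^x-1\le x+x^2$ on $[0,1]$, together with $1+\kappa=\sigma(1+J)$ and $\gamma=\sigma J$. This gives
$$\operatorname{Var}\Psi\le\sigma tJ(1-J)+(4\sigma^2+2\gamma^2)t^2\le\sigma t\big(J(1-J)+10t\big).$$

Keep the coefficients of $\Psi$ fixed, and move $(\alpha,\beta,\gamma)$ in a direction $u$ with $\nabla J\cdot u=1$. The derivative of $\mathbb E\Psi$ is $t(\dot\gamma-J\dot\sigma)=\sigma t$. This derivative is the covariance of $\Psi$ with the score in direction $u$. The Cauchy–Schwarz inequality yields
$$u^{\mathsf T}\Phi(t;\theta)u\ge\frac{\sigma t}{J(1-J)+10t},\qquad\text{hence}\qquad u^{\mathsf T}\Gamma u\ge\frac{\sigma\tau}{J(1-J)+10\tau}.$$
The minimum of $u^{\mathsf T}\Gamma u$ over these directions is $1/A(\tau)$. The direction that keeps both cardinalities fixed gives the value $F_J(\tau)$. Both inequalities in (6) follow. ∎

The last lemma uses the refined Pinsker inequality [15]. For $0<\pi<1$ and $0\le r\le1$, the binary relative entropy satisfies
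$$d(r\|\pi)\ge\varphi(\pi)(r-\pi)^2,\qquad \varphi(\pi)=\frac{\ln((1-\pi)/\pi)}{1-2\pi},\qquad \varphi(\tfrac12)=2. \tag{13}$$

**Lemma 6.** *Let $\pi_1=\sigma J/\kappa$ and $\pi_2=\sigma J$. Even with known cardinalities, every local MVP is at least*
$$\varphi(\pi_1)(1-\pi_1)^2(1-\pi_2)\frac{J(1+J)^2}\sigma .$$
*For fixed $\kappa$, this is $(1+o(1))J\ln(1/J)/(1+\kappa)$ as $J\to0$.*

*Proof.* The condition $0<J<\kappa$ implies $0<\pi_2\le\pi_1<1$. Fix $\delta>0$. We may assume that $\hat J\in[0,1]$ and $s_\delta=O(M^{-1/2})$.

For each of $\lceil M^2\rceil$ elements, independently draw membership bits $(x_e,y_e)$ for $U$ and $V$. Their means are $\pi_1,\pi_2$, and their covariance is $z\in[0,M^{-1/4}]$. Put
$$J(z)=\frac{\pi_1\pi_2+z}{\pi_1+\pi_2-\pi_1\pi_2-z},\qquad\text{so that}\qquad J(0)=J,\quad J'(0)=\frac{1+J}{\pi_1\sigma}.$$
The realized similarity differs from $J(z)$ by $O(1/M)$ in $L^2$. For large $M$, the pair lies in the $\delta$-neighborhood except with exponentially small probability. Hence $\|\hat J-J(z)\|_2\le s_\delta+O(1/M)$ for every $z$. By the mean value theorem, some $z\in(0,M^{-1/4})$ satisfies
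$$\frac d{dz}\mathbb E_z\hat J\ge J'(0)-o(1),\qquad \operatorname{Var}_z\hat J\le\big(s_\delta+O(1/M)\big)^2. \tag{14}$$

Following [10], we reduce this value of $z$ to independence. Define $\varepsilon=o(1)$ and $\rho_1,\rho_2$ by
$$z=\frac{\varepsilon(1-\pi_1)(1-\pi_2)}{1-\varepsilon},\qquad \rho_j=\frac{\pi_j-\varepsilon}{1-\varepsilon}.$$
The distribution at $z$ can be generated as follows. Each element is forced into both sets with probability $\varepsilon$. Every other element is *free* and receives independent bits with means $\rho_1,\rho_2$.

Changing $z$ by $\Delta$ is equivalent to giving the free bits covariance $\Delta/(1-\varepsilon)$. The score of this change at $\Delta=0$ is
$$\sum_{e\text{ free}}\frac{(x_e-\rho_1)(y_e-\rho_2)}{(1-\varepsilon)\rho_1(1-\rho_1)\rho_2(1-\rho_2)}.$$

Let $\omega$ consist of the forced elements and all randomness of the scheme. Let $W$ be the summary of $U$ together with $|U|$. Given $\omega$, the entropy of $W$ is at most $M+O(\ln M)$. The estimate $\hat J$ is a function of $(W,V,\omega)$.

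Given $\omega$, the set $V$ is independent of $(U,W)$. Conditioning the score on $(W,V,\omega)$ therefore replaces $x_e$ by $r_e=\mathbb E(x_e\mid W,\omega)$. The conditioned score has second moment
$$\frac{\mathbb E\sum_{e\text{ free}}(r_e-\rho_1)^2}{(1-\varepsilon)^2\rho_1^2(1-\rho_1)^2\rho_2(1-\rho_2)}.$$
The bits $x_e$ are independent given $\omega$. With (13), and writing $I$ for mutual information, we get
$$\varphi(\rho_1)\,\mathbb E\sum_{e\text{ free}}(r_e-\rho_1)^2\le\sum_eI(x_e;W\mid\omega)\le I(U;W\mid\omega)\le M+O(\ln M).$$

The derivative in (14) is the covariance of $\hat J$ with the conditioned score. The Cauchy–Schwarz inequality and $\rho_j\to\pi_j$ now give
$$\liminf_{M\to\infty}Ms_\delta^2\ge J'(0)^2\,\varphi(\pi_1)\,\pi_1^2(1-\pi_1)^2\,\pi_2(1-\pi_2),$$
which is the claimed bound. As $J\to0$, we have $\varphi(\pi_1)\sim\ln(1/J)$ and $\sigma\to1+\kappa$. ∎
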